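\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathcal K}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\diag}{diag}

\title{A short proof of the GenEO spectral estimate\\ for Saddle Point problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\tableofcontents

\begin{abstract}
We give a short, self-contained proof that the domain decomposition preconditioner of Nataf and Tournier is spectrally equivalent to the Schur complement $C+BA^{-1}B^T$ of a saddle point matrix. As in their work, $A$ is positive definite, $B$ has full row rank, $C$ is positive semidefinite, and $A$ and $C$ have local positive semidefinite splittings. The original argument calls on two convergence theorems, one for additive Schwarz and one for balancing Neumann--Neumann. We obtain both from a single chain of three inequalities about the eigenvectors left out of the coarse space. Local matrices may be singular, provided their kernels enter the coarse spaces. Three constants quoted in the original paper are incorrect as printed. We show this by an example and prove the estimate with corrected values.
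\end{abstract}

\section{Introduction}
\label{sec:intro}

Incompressible flow, nearly incompressible elasticity and constrained optimization all lead to large linear systems with a matrix of the form
\[
\mathcal A:=\begin{pmatrix}A&B^T\\ B&-C\end{pmatrix}.
\]
Throughout, $A$ is an $n\times n$ symmetric positive definite (SPD) matrix, $B$ is an $m\times n$ matrix of rank $m$, and $C$ is symmetric positive semidefinite (SPSD), possibly zero. Block elimination reduces a system with $\mathcal A$ to systems with $A$ and with the Schur complement
\[
\boxed{S:=C+BA^{-1}B^T,}
\]
see e.g.~\cite{BGL}. Nataf and Tournier~\cite{NT} construct a domain decomposition preconditioner $N_S$ for $S$ from local SPSD splittings of $A$ and $C$ and two GenEO coarse spaces. Their main result is that $N_S$ and $S$ are spectrally equivalent, with constants that depend only on the overlap and splitting constants and on two thresholds chosen by the user.

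Their argument quotes two theorems. The first is the GenEO estimate for the additive Schwarz method~\cite{SDHNPS}, see also~\cite{EGLW}. The second is the GenEO estimate~\cite{SR} for the balancing Neumann--Neumann method~\cite{Mandel}. In \cite[Chapter~7]{DJN} each is proved by its own application of the Fictitious Space Lemma~\cite{Nep}. A compact proof of the first by stable decomposition is in~\cite{BSSS}, and \cite{Tour} is a recent survey. The analyses in \cite{NP,KSA} avoid the Fictitious Space Lemma but are aimed at other preconditioners.

The closest works to ours are those of Agullo, Giraud and Poirel~\cite{AGP} and of Spillane~\cite{Spillane}. They place both methods in one abstract framework, and it is known from them that the same eigenvalue problem serves both. In~\cite{Spillane}, each end of the spectrum has its own abstract lemma and its own coarse space argument. The bounds are then transferred to the hybrid and additive forms and specialized to each local solver.

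We observe that the two methods need only one argument. Consider the sum of the squared scalar products of a vector with the GenEO vectors that were \emph{not} selected. On the orthogonal complement of the coarse space, this sum is exactly the Neumann--Neumann quadratic form. By Bessel's inequality it is at most the threshold times the Schwarz quadratic form. On this complement we therefore have
\[
\text{energy}\ \lesssim\ \text{Neumann--Neumann form}\ \lesssim\ \text{Schwarz form}\ \lesssim\ \text{energy}.
\]
The two outer inequalities are the classical easy bounds, one for each method. The middle one turns the easy bound of each method into the hard bound of the other.

Under the splitting Assumptions~\ref{as:A} and~\ref{as:C}, and with the local kernels included in the coarse spaces, this gives (Theorem~\ref{th:main})
\[
\frac{S}{\max(1,\tilde k_0\tau_{S_1})\,\bigl(1+(k_0+1)k_1\tau\bigr)}\ \le\ N_S\ \le\ \max(\tilde k_1,k_0+1)\,S .
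\]
Here $k_0,\tilde k_0$ count neighbouring subdomains, $k_1,\tilde k_1$ are the splitting constants, and $\tau,\tau_{S_1}>0$ are arbitrary thresholds. In~\cite{NT} the result is given as a sequence of equivalences and not as a numbered theorem. Three of the constants quoted in that sequence differ from ours, and we show that they cannot hold as printed.

In \S~\ref{sec:A} we prove the chain of inequalities and deduce the estimate for $A$. In \S~\ref{sec:S} we apply the chain to the dual unknowns and prove the theorem. For invertible local Schur complements, we also bound the spectrum of a cheaper variant whose lower bound was left open in~\cite{NT}. The argument is summarized in \S~\ref{sec:recap}, and the constants are tested on an example in \S~\ref{sec:example}.

We write $(\cdot,\cdot)$ for the Euclidean scalar product and $X\le Y$ when $Y-X$ is SPSD. Inversion reverses this order on SPD matrices.

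\section{Preconditioning of the primal block}
\label{sec:A}

\subsection{Two-level Schwarz method}

For $1\le i\le N$, let $R_i$ be the restriction to the primal unknowns of subdomain $i$, and let $D_i$ be non negative diagonal weights with
\begin{equation}
\label{eq:pu}
\sum_{i=1}^N R_i^TD_iR_i=I .
\end{equation}
Set $k_0:=\max_i\#\{j \mid R_iAR_j^T\ne0\}$, where $1\le i,j\le N$.

\begin{assumption}
\label{as:A}
We are given SPSD matrices $A_i^{Neu}$ and a constant $k_1>0$ with
\begin{equation}
\label{eq:neu}
\sum_{i=1}^N R_i^TA_i^{Neu}R_i\le k_1A .
\end{equation}
\end{assumption}

The GenEO eigenvalue problem of subdomain $i$ is
\begin{equation}
\label{eq:eig}
D_iR_iAR_i^TD_i\,V=\lambda\,A_i^{Neu}\,V .
\end{equation}
As usual, vectors in the kernel of the right-hand matrix, such as rigid body modes, count as eigenvectors with $\lambda=+\infty$. Given $\tau>0$, the coarse space $V_0$ is spanned by the vectors $R_i^TD_iV$, for all $i$ and all eigenvectors $V$ with $\lambda>\tau$. Let the columns of $R_0^T$ be a basis of $V_0$. The preconditioner for $A$ is
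\begin{equation}
\label{eq:MA}
\boxed{M_A^{-1}:=\sum_{i=0}^N R_i^T(R_iAR_i^T)^{-1}R_i .}
\end{equation}
Here and below, a term attached to a zero-dimensional space is zero.

\subsection{A chain of three inequalities}
\label{sec:chain}

Write $\ip uv:=(Au,v)$ and $\|u\|^2:=\ip uu$. Orthogonality of global vectors refers to this scalar product. Let $U_1,\dots,U_N$ be any subspaces such that
\begin{equation}
\label{eq:U}
U_i\supset\range(R_i^TD_i),\qquad \#\{j\mid U_j\not\perp U_i\}\le k_0\qquad(1\le i\le N).
\end{equation}
Let $P_i$ be the orthogonal projection on $U_i$, and $P_0$ the one on $V_0$. This subsection uses only \eqref{eq:pu}, \eqref{eq:neu}, \eqref{eq:U}, the definition of $V_0$ and the fact that $A$ is SPD. We can thus reuse it for another matrix in \S~\ref{sec:S1}.

Fix $i$, and call $G$ and $L$ the left and right matrices in~\eqref{eq:eig}. Both are SPSD, so the local space has a basis $(V_{ik})_k$ that is orthogonal for both. (On a complement of $\ker(G+L)$, diagonalize the form $L$ in the scalar product $G+L$, then add a basis of that kernel.) If $LV_{ik}=0$, set $\lambda_{ik}:=+\infty$. Otherwise normalize so that $(LV_{ik},V_{ik})=1$ and set $\lambda_{ik}:=(GV_{ik},V_{ik})$. Testing against the basis shows that $(\lambda_{ik},V_{ik})$ then solves~\eqref{eq:eig}. Put
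\[
z_{ik}:=R_i^TD_iV_{ik}\in U_i,\qquad \K_i:=\{k\mid\lambda_{ik}\le\tau\},
\]
so that $z_{ik}\in V_0$ whenever $k\notin\K_i$. We compare the two quadratic forms
\[
h(u):=\sum_{i=1}^N\sum_{k\in\K_i}\ip u{z_{ik}}^2,\qquad q(u):=\sum_{i=1}^N\|P_iu\|^2 .
\]

\begin{lemma}
\label{lem:chain}
We have
\begin{equation}
\label{eq:chain}
\boxed{\frac1{k_1}\,\|u\|^2\ \le\ h(u)\ \le\ \tau\,q(u)\ \le\ k_0\tau\,\|u\|^2,}
\end{equation}
where the first inequality holds for $u\perp V_0$ and the other two hold for every $u$.
\end{lemma}

\begin{proof}
\emph{First inequality.} Expand $R_iu=\sum_kc_{ik}V_{ik}$. By \eqref{eq:pu} and~\eqref{eq:neu},
\[
u=\sum_{i}\sum_kc_{ik}z_{ik},\qquad
\sum_i\sum_{k\in\K_i}c_{ik}^2\le\sum_i(A_i^{Neu}R_iu,R_iu)\le k_1\|u\|^2 .
\]
If $u\perp V_0$, then $\ip u{z_{ik}}=0$ for $k\notin\K_i$, and the Cauchy--Schwarz inequality gives
\[
\|u\|^2=\sum_i\sum_{k\in\K_i}c_{ik}\ip u{z_{ik}}\le\|u\|\sqrt{k_1h(u)} .
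\]

\emph{Second inequality.} Fix $i$. Since $\ip{z_{ik}}{z_{il}}=(GV_{ik},V_{il})$, the $z_{ik}$ with $k\in\K_i$ are pairwise orthogonal vectors of $U_i$ of squared norm at most $\tau$. Bessel's inequality gives $\sum_{k\in\K_i}\ip u{z_{ik}}^2\le\tau\|P_iu\|^2$. Now sum over $i$.

\emph{Third inequality.} Let $w:=\sum_{i=1}^NP_iu$. In $\|w\|^2=\sum_{i,j}\ip{P_iu}{P_ju}$, bound each term with $U_i\not\perp U_j$ by $\frac12(\|P_iu\|^2+\|P_ju\|^2)$. By~\eqref{eq:U} this gives $\|w\|^2\le k_0q(u)$. Hence $q(u)=\ip uw\le\|u\|\sqrt{k_0q(u)}$.
\end{proof}

The first step is the Cauchy--Schwarz argument of Lions' lemma~\cite{Lions}, as used for Neumann--Neumann methods in~\cite{Mandel}. The third is the standard upper bound for Schwarz methods, see \cite[Chapter~2]{TW}.

\subsection{Spectral estimate for $M_A$}

\begin{lemma}
\label{lem:A}
Under Assumption~\ref{as:A},
\begin{equation}
\label{eq:specA}
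\lambda_mA^{-1}\le M_A^{-1}\le\lambda_MA^{-1},\qquad
\lambda_m:=\frac1{1+(k_0+1)k_1\tau},\quad\lambda_M:=k_0+1 .
\end{equation}
\end{lemma}

\begin{proof}
Take $U_i:=\range(R_i^T)$, which satisfies~\eqref{eq:U}. Then $M_A^{-1}A=\sum_{i=0}^NP_i$. We must compare $(A^{-1}Au,Au)=\|u\|^2$ with
\[
e(u):=(M_A^{-1}Au,Au)=\|P_0u\|^2+q(u).
\]
The upper bound follows from $q\le k_0\|\cdot\|^2$. For the lower bound, let $v:=u-P_0u$. The triangle inequality for the seminorm $\sqrt q$, followed by Cauchy--Schwarz in $\R^2$, gives
\begin{equation}
\label{eq:triangle}
q(v)\le\bigl(\sqrt{q(u)}+\sqrt{k_0}\,\|P_0u\|\bigr)^2\le(k_0+1)\,e(u).
\end{equation}
By~\eqref{eq:chain}, $\|v\|^2\le k_1\tau q(v)$. Thus $\|u\|^2=\|P_0u\|^2+\|v\|^2\le\bigl(1+(k_0+1)k_1\tau\bigr)e(u)$.
\end{proof}

\section{Preconditioning of the Schur complement}
\label{sec:S}

All the operators in this section are those of~\cite{NT}, as is the reduction from $S$ to $S_1$.

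\subsection{Reduction to a sum of local matrices}

For $1\le i\le N$, let $\tilde R_i$ be the restriction to a set of dual unknowns that contains the indices of the nonzero rows of $BR_i^T$. With $\tilde B_i:=\tilde R_iBR_i^T$, this means
\begin{equation}
\label{eq:supp}
\tilde R_i^T\tilde B_i=BR_i^T .
\end{equation}
No row of $B$ vanishes, so these sets cover all dual unknowns. Choose non negative diagonal weights $\tilde D_i$ with $\sum_{i=1}^N\tilde R_i^T\tilde D_i\tilde R_i=I$.

\begin{assumption}
\label{as:C}
We are given SPSD matrices $\tilde C_i$ and a constant $\tilde k_1$ with
\[
C\le\sum_{i=1}^N\tilde R_i^T\tilde C_i\tilde R_i\le\tilde k_1C .
\]
\end{assumption}

The local Schur complements are the SPSD matrices $T_i:=\tilde C_i+\tilde B_i(R_iAR_i^T)^{-1}\tilde B_i^T$. Define
\[
\boxed{S_0:=BR_0^T(R_0AR_0^T)^{-1}R_0B^T,\qquad S_1:=\sum_{i=1}^N\tilde R_i^TT_i\tilde R_i .}
\]
By~\eqref{eq:supp}, $S_0+S_1=\sum_i\tilde R_i^T\tilde C_i\tilde R_i+BM_A^{-1}B^T$. Since $\lambda_m\le1$, Lemma~\ref{lem:A} and Assumption~\ref{as:C} give
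\begin{equation}
\label{eq:MS}
\lambda_mS\le S_0+S_1\le\max(\tilde k_1,\lambda_M)\,S .
\end{equation}
The matrix $S_1$ is always SPD. Indeed, if $(S_1p,p)=0$, then $R_iB^Tp=\tilde B_i^T\tilde R_ip=0$ for $1\le i\le N$. So $B^Tp=0$ by~\eqref{eq:pu}, and $p=0$.

\subsection{Two-level method for $S_1$}
\label{sec:S1}

The second coarse space comes from the eigenvalue problems
\begin{equation}
\label{eq:eigS}
\tilde D_i\tilde R_iS_1\tilde R_i^T\tilde D_i\,V=\lambda\,T_i\,V .
\end{equation}
(In~\cite{NT} the left-hand matrix is written out as the sum of the contributions of the neighbours of subdomain $i$.) Given $\tau_{S_1}>0$, the space $\tilde W_0$ is spanned by the vectors $\tilde R_i^T\tilde D_iV$ with $\lambda>\tau_{S_1}$, again including $\lambda=+\infty$. Let the columns of $Z$ be a basis of $\tilde W_0$, and let $\tilde P_0:=Z(Z^TS_1Z)^{-1}Z^TS_1$ be the $S_1$-orthogonal projection on $\tilde W_0$. The balancing Neumann--Neumann preconditioner is
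\begin{equation}
\label{eq:MS1}
\boxed{M_{S_1}^{-1}:=Z(Z^TS_1Z)^{-1}Z^T+(I-\tilde P_0)\Bigl(\sum_{i=1}^N\tilde R_i^T\tilde D_iT_i^\dagger\tilde D_i\tilde R_i\Bigr)(I-\tilde P_0^T).}
\end{equation}
The only property of the pseudoinverse that we use is $T_iT_i^\dagger T_i=T_i$. Let
\[
\tilde k_0:=\max_i\#\{j\mid\tilde D_i\tilde R_iS_1\tilde R_j^T\tilde D_j\ne0\}.
\]
This number is also denoted by $k_0$ in~\cite{NT}.

We are in the setting of \S~\ref{sec:chain}, with the substitutions
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|c|c|c|c|c|c|c|c}
A&R_i&D_i&A_i^{Neu}&U_i&V_0&k_0&k_1&\tau\\ \hline
S_1&\tilde R_i&\tilde D_i&T_i&\range(\tilde R_i^T\tilde D_i)&\tilde W_0&\tilde k_0&1&\tau_{S_1}
\end{array}
\]
In particular, \eqref{eq:neu} holds with equality by the definition of $S_1$. For the rest of \S~\ref{sec:S}, the symbols $\ip\cdot\cdot$, $\|\cdot\|$, $V_{ik}$, $z_{ik}$, $\K_i$ and $h$ refer to these data.

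\begin{lemma}
\label{lem:S1}
With $\alpha:=\max(1,\tilde k_0\tau_{S_1})$, we have $S_1^{-1}\le M_{S_1}^{-1}\le\alpha\,S_1^{-1}$.
\end{lemma}

\begin{proof}
Let $p\in\R^m$, $v:=p-\tilde P_0p$ and $g_i:=\tilde D_i\tilde R_iS_1v$. Then $(g_i,V_{ik})=\ip v{z_{ik}}$, which vanishes for $k\notin\K_i$. Testing against the basis $(V_{ik})_k$ shows that $x_i:=\sum_{k\in\K_i}\ip v{z_{ik}}V_{ik}$ solves $T_ix_i=g_i$. Therefore
\[
(T_i^\dagger g_i,g_i)=(T_ix_i,x_i)=\sum_{k\in\K_i}\ip v{z_{ik}}^2 .
\]
Since $(I-\tilde P_0^T)S_1p=S_1v$, we obtain
\[
(M_{S_1}^{-1}S_1p,S_1p)=\|\tilde P_0p\|^2+h(v),\qquad\text{while}\qquad(S_1^{-1}S_1p,S_1p)=\|\tilde P_0p\|^2+\|v\|^2 .
\]
The claim follows, because $\|v\|^2\le h(v)\le\tilde k_0\tau_{S_1}\|v\|^2$ by~\eqref{eq:chain}.
\end{proof}

\subsection{Final estimate for the Schur complement}

By Lemma~\ref{lem:S1} the matrix~\eqref{eq:MS1} is SPD, so it has an inverse $M_{S_1}$. The preconditioner of~\cite{NT} for $S$ is
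\[
\boxed{N_S:=S_0+M_{S_1}.}
\]

\begin{theorem}[Nataf and Tournier~\cite{NT}, with corrected constants]
\label{th:main}
Let $A$ be SPD, $B$ of full row rank and $C$ SPSD, and let Assumptions~\ref{as:A} and~\ref{as:C} hold. Let $V_0$ and $\tilde W_0$ be the coarse spaces defined above, local kernels included, for any thresholds $\tau,\tau_{S_1}>0$. Then
\begin{equation}
\label{eq:main}
\frac{\lambda_m}{\alpha}\,S\le N_S\le\max(\tilde k_1,\lambda_M)\,S ,
\end{equation}
with $\lambda_m$, $\lambda_M$ as in Lemma~\ref{lem:A} and $\alpha$ as in Lemma~\ref{lem:S1}. In particular, the spectral condition number satisfies
\[
\kappa(N_S^{-1}S)\le\max(1,\tilde k_0\tau_{S_1})\,\max(\tilde k_1,k_0+1)\,\bigl(1+(k_0+1)k_1\tau\bigr).
\]
\end{theorem}

\begin{proof}
Inverting Lemma~\ref{lem:S1} gives $\alpha^{-1}S_1\le M_{S_1}\le S_1$. As $S_0\ge0$ and $\alpha\ge1$, it follows that $\alpha^{-1}(S_0+S_1)\le N_S\le S_0+S_1$. Now apply~\eqref{eq:MS}.
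\end{proof}

\subsection{The variant with one coarse solve}

This subsection is not needed for Theorem~\ref{th:main}. Suppose that the $T_i$ are invertible, and let $\xi_i$ be the $T_i$-orthogonal projection on the span of the $V_{ik}$ with $k\notin\K_i$. As a cheaper alternative to~\eqref{eq:MS1}, Nataf and Tournier propose
\[
\widehat M_{S_1}^{-1}:=Z(Z^TS_1Z)^{-1}Z^T+\sum_{i=1}^N\tilde R_i^T\tilde D_i(I-\xi_i)T_i^{-1}(I-\xi_i^T)\tilde D_i\tilde R_i .
\]
Similar truncated local inverses appear in~\cite{Nataf}. In~\cite{NT} the upper spectral bound $2\alpha$ is obtained, and the lower bound involves a constant that is not estimated. The chain gives both bounds.

\begin{proposition}
\label{prop:light}
If all the $T_i$ are invertible, then
\[
(2+\tilde k_0\tau_{S_1})^{-1}S_1^{-1}\le\widehat M_{S_1}^{-1}\le(1+\tilde k_0\tau_{S_1})\,S_1^{-1}.
\]
\end{proposition}

\begin{proof}
From $T_i^{-1}=\sum_kV_{ik}V_{ik}^T$ we get $(I-\xi_i)T_i^{-1}(I-\xi_i^T)=\sum_{k\in\K_i}V_{ik}V_{ik}^T$. Hence
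\[
\hat e(p):=(\widehat M_{S_1}^{-1}S_1p,S_1p)=\|\tilde P_0p\|^2+h(p).
\]
By~\eqref{eq:chain}, $h\le\tilde k_0\tau_{S_1}\|\cdot\|^2$ on all of $\R^m$, which gives the upper bound. For $v:=p-\tilde P_0p$, the argument of~\eqref{eq:triangle} applied to $\sqrt h$ gives $\|v\|^2\le h(v)\le(1+\tilde k_0\tau_{S_1})\hat e(p)$. Adding $\|\tilde P_0p\|^2\le\hat e(p)$ gives the lower bound.
\end{proof}

\section{Recap}
\label{sec:recap}

Theorem~\ref{th:main} needs four spectral bounds. Each is a segment of the chain~\eqref{eq:chain}:
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l|c|c}
&lower bound&upper bound\\ \hline
Schwarz method for $A$&inequalities 1 and 2&inequality 3\\
Neumann--Neumann method for $S_1$&inequality 1&inequalities 2 and 3
\end{tabular}
\end{center}
No result from domain decomposition theory is assumed. Compared with~\cite{DJN,NT}, there is no fictitious space to construct and no abstract hypotheses to verify for each method. Compared with~\cite{Spillane}, the two coarse space arguments become one use of Bessel's inequality, which is the only place where the size of the eigenvalues enters. The proof of the theorem needs no local spectral projections and no separate case for singular local matrices. The invertibility of $S_1$ and of the $T_i$, assumed in the analysis of~\cite{NT}, is not a hypothesis.

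Lemma~\ref{lem:A} and Theorem~\ref{th:main} bound the condition numbers of the preconditioned systems with $A$ and $S$ that arise in the block elimination. As in~\cite{NT}, the estimate concerns the operator $N_S$ itself. It bounds neither the dimensions of the coarse spaces nor the number of inner iterations used to apply $N_S^{-1}$.

\section{An example on the constants}
\label{sec:example}

The values quoted in~\cite{NT} are $\lambda_m=(1+k_1\tau)^{-1}$, $\lambda_M=k_0$ and $\alpha=\max(1,\tilde k_0/\tau_{S_1})$. We check that each of them has to be changed.

\paragraph{The constants $\lambda_m$ and $\lambda_M$.}
Let $t>0$, let $k\ge1$ be an integer, and take
\[
A=\begin{pmatrix}1&t\\ t&1+t^2\end{pmatrix},\qquad(Au,u)=(u_1+tu_2)^2+u_2^2 .
\]
One subdomain consists of the first unknown, with $D_1=1$ and $A_1^{Neu}=0$. Each of $k$ further subdomains consists of the second unknown, with $D_i=1/k$ and $A_i^{Neu}=1$. Then $k_0=k+1$, and \eqref{eq:neu} holds with $k_1=k$, the multiplicity of the overlap. For $\tau=(1+t^2)/k^2$, the space $V_0$ is spanned by $(1,0)^T$, and $M_A^{-1}=\diag\bigl(2,k/(1+t^2)\bigr)$. Hence
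\[
\operatorname{tr}(M_A^{-1}A)=k_0+1,\qquad\det(M_A^{-1}A)=\frac2{k_1\tau}.
\]
For $k=1$ and $t=2$ the eigenvalues are approximately $0.140$ and $2.860$. Both lie outside the quoted interval $[1/6,\,2]$. For fixed $k$ and $t\to\infty$, the larger eigenvalue tends to $k_0+1$ and the smaller one is asymptotic to $2/((k_0+1)k_1\tau)$. So in Lemma~\ref{lem:A} the constant $\lambda_M$ cannot be lowered, and $\lambda_m$ cannot be multiplied by a fixed factor larger than~$2$.

The same holds in~\eqref{eq:main}. Let $(\mu,u)$ be either eigenpair of $M_A^{-1}A$. Take $m=1$, $B=(Au)^T$, $C=0$, $\tilde C_i=0$, $\tilde k_1=1$ and $\tau_{S_1}\le1/\tilde k_0$. Then $\alpha=1$, so $M_{S_1}=S_1$ by Lemma~\ref{lem:S1}, and $N_S=BM_A^{-1}B^T=\mu S$.

\begin{remark}
The quoted values of $\lambda_m$ and $\lambda_M$ are valid for the hybrid Schwarz preconditioner, in which the sum of the local terms of~\eqref{eq:MA} is placed between $I-P_0$ and $I-P_0^T$. Its quadratic form at $Au$ is $\|P_0u\|^2+q(u-P_0u)$. By~\eqref{eq:chain}, this lies between $\|u\|^2/\max(1,k_1\tau)$ and $k_0\|u\|^2$. However, $S_0$ and $S_1$ are built from the additive form~\eqref{eq:MA}.
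\end{remark}

\paragraph{The constant $\alpha$.}
The quotient $\tilde k_0/\tau_{S_1}$ appears to be a misprint, since the calculation that follows it in~\cite{NT} uses the product. The inequality displayed with it also has $S^{-1}$ where $S_1^{-1}$ is meant. To see that the quotient fails, take $k=1$ above, with $B=(1\ \ 1)$, $C=0$, $\tilde C_i=0$ and $\tilde D_1=\tilde D_2=1/2$. Then $T_1=1$ and $T_2=1/(1+t^2)$. For large $\tau_{S_1}$ the space $\tilde W_0$ is trivial and the quoted value of $\alpha$ is $1$, whereas $M_{S_1}^{-1}S_1=(T_1+T_2)^2/(4T_1T_2)>1$.

\section{Conclusion and outlook}

When $A$ and $C$ have local SPSD splittings, the spectral equivalence of $N_S$ and $S$ follows from one elementary lemma, applied once to the primal and once to the dual unknowns. For invertible local Schur complements, the same lemma controls the variant with one coarse solve. We have assumed exact local and coarse solves. It would be useful to know whether inexact coarse solves, studied for GenEO in~\cite{Nataf}, admit an equally short treatment.

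\end{document}
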